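# Decentralized Coding in Gaussian Multiple Access Channels: The Worst-Case Equilibrium Loss Grows as ½ log log SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $K$-user Gaussian multiple access channel (G-MAC) with an energy harvester. Each transmitter chooses an arbitrary code to maximize its own rate, and the receiver decodes optimally. Stability is understood as an $\eta$-Nash equilibrium with $\eta$ tending to zero. It is shown that stable operating points can be inefficient by an unbounded amount. Without an energy requirement, the largest gap between the sum capacity and an equilibrium sum rate, over all numbers of users and all divisions of a total signal-to-noise ratio $P$ among them, is $(\frac12+o(1))\ln\ln P$ nats per channel use as $P\to\infty$. The lower bound uses a very large number of users with equal powers. It extends to energy requirements below the largest feasible one, with $P$ replaced by the power left for information. It is also shown that an inefficient equilibrium exists for every $K\ge2$, all positive powers, and every such energy requirement.

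## I. Introduction

In a network without a central controller, transmitters select their own codes. When they must also power an energy harvester (EH), they compete for information rate while sharing an energy obligation. The operating points of interest are then those from which no transmitter wishes to move.

A basic question is how much such stability can cost. For the scalar G-MAC, the natural guess is that competition among codes costs nothing. If the sum rate is below capacity, the channel output has less entropy than it could have, and one expects that some transmitter can claim the difference. This paper shows that the guess is false and determines the worst-case loss to first order.

### A. Previous Works

Belhadj Amor, Perlaza, and Poor [1] formulated decentralized information and energy transmission as a game whose actions are entire transmit configurations, extending [2]. For successive interference cancellation (SIC) with an inactive energy constraint, the equilibria they describe attain the sum capacity. Their converse rests on the assertion that equilibrium inputs must be i.i.d. Gaussian [1, Lemma 3].

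Efficiency is known in several games with smaller action sets. Building on the two-user game of Gajić and Rimoldi [3], Zhu, Tembine, and Başar [4] showed that when the actions are rates, the pure equilibria form the dominant face of the capacity region. Lai and El Gamal [5] showed that the water-filling game on a fading MAC has a unique equilibrium, which maximizes the sum rate. Belmega, Lasaulce, and Debbah [6] showed that selfish power allocation under a publicly announced decoding order achieves the sum capacity of the scalar G-MAC.

Berry and Tse [7] defined the Nash region for unrestricted codes on the interference channel. Their equilibria contain a code layer whose rate is tuned to prevent deviations, which is the closest precedent for the method used here. None of these works exhibits an inefficient pure equilibrium with reliable transmission on the scalar G-MAC with optimal decoding and no energy constraint.

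### B. Contributions

Three results are proved for an optimal receiver and $\eta\to0$.

1. With sufficiently many users of equal power, an equilibrium can lose $\frac12\ln(\ln Q/\ln\ln Q)-\frac32$ nats. Here $Q$ is the total received power available for information, assumed large (Theorem 1).
2. Without an energy requirement, no equilibrium loses more than $\frac12\ln\ln P+o(1)$ nats, whatever the number of users (Theorem 2).
3. Some equilibrium has a positive loss for every $K\ge2$, all positive powers, and every energy requirement below the maximum (Theorem 3).

The construction uses rate splitting [8], the polymatroid structure of the MAC [9], and a staggered decoding schedule in the spirit of diagonal layering [10]. The new ingredient is that the schedule is hidden from the transmitters that it constrains. The proof of Theorem 2 sums individual deviation bounds, as is usual in price-of-anarchy arguments [11].

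### C. Structure of the Paper

Section II defines the channel and the game. Section III states the results. Sections IV, V, and VI contain the proofs, and Section VII concludes.

## II. $K$-User Gaussian MAC with Minimum Energy Rate $b$

Rates are in nats, and $C(x)=\frac12\ln(1+x)$.

### A. Channel Model

Let $K\ge2$. At time $t$, the receiver and the EH observe
$$Y_t=\sum_{i=1}^K X_{i,t}+Z_t,\qquad \tilde Y_t=\sum_{i=1}^K g_iX_{i,t}+\tilde Z_t,$$
where $g_i>0$ and each noise sequence is i.i.d. standard Gaussian. For blocklength $N$, transmitter $i$ sends a function of a uniform message $M_i$ and of a common randomness $\Omega$ known to all transmitters and to the receiver. The messages, $\Omega$, and the noise are independent. The inputs satisfy $\frac1N\sum_t\mathbb E X_{i,t}^2\le P_i$, with $P_i>0$. Write $P=\sum_iP_i$.

The empirical energy rate is $B=\frac1N\sum_t\tilde Y_t^2$. As in [1], let
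$$b_{\rm ind}=1+\sum_i g_i^2P_i,\qquad b_{\rm coop}=1+\Big(\sum_i g_i\sqrt{P_i}\Big)^2 .$$
For a required energy rate $b\in[0,b_{\rm coop})$, define
$$\beta=\beta(b)=\min\Big\{1,\ \frac{b_{\rm coop}-b}{b_{\rm coop}-b_{\rm ind}}\Big\}.$$
If every transmitter spends a fraction $1-\beta$ of its power on a common signal, the requirement is met and the sum rate $C(\beta P)$ is achievable [1, Theorem 1]. Losses are measured against this value, which is the sum capacity when $b\le b_{\rm ind}$.

### B. Game Formulation

An action of transmitter $i$ is a message set and an encoder that satisfies the power constraint. In an action profile, all transmitters have the same blocklength $N$. As in [7], a deviating transmitter may use a longer code: it may choose any blocklength $JN$, $J\ge1$, while the others repeat their codes with fresh messages and fresh copies of $\Omega$.

The receiver knows the codes in use and makes a maximum a posteriori decision on each message. Given $\epsilon>0$, the utility of transmitter $i$ is its rate if
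$$\Pr[\hat M_i\ne M_i]\le\epsilon\quad\text{and}\quad\Pr[B<b-\epsilon]\le\epsilon,$$
and is $-1$ otherwise. A profile is *$\epsilon$-reliable* if these conditions hold for all $i$.

### C. $\eta$-Nash Equilibria

A profile is an $\eta$-Nash equilibrium ($\eta$-NE) if no unilateral deviation raises the deviator's utility by more than $\eta$.

**Definition 1 (Nash Region).** The region $\mathcal N(K,b)$ consists of the tuples $(R_1,\dots,R_K)$ with the following property. For every $\eta>0$ and all sufficiently small $\epsilon>0$, there is an $\epsilon$-reliable $\eta$-NE whose rates are within $\eta$ of $R_1,\dots,R_K$.

The channel, including $K$, is fixed before $\eta$ tends to zero. Thus the losses below do not arise from adding up $K$ tolerances.

## III. Main Results

### A. Equilibria with Unbounded Loss

**Theorem 1.** For every sufficiently large $Q$ there is a $K$ with the following property. If $P_1=\dots=P_K$, $0\le b<b_{\rm coop}$, and $\beta(b)P=Q$, then $\mathcal N(K,b)$ contains a tuple with
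$$\sum_{i=1}^KR_i\le C(Q)-\frac12\ln\frac{\ln Q}{\ln\ln Q}+\frac32 .$$

*Proof:* See Section IV.

### B. The Worst-Case Loss

Let $\Delta(P)$ be the supremum of $C(P)-\sum_iR_i$ over all $K\ge2$, all positive powers with sum $P$, and all tuples in $\mathcal N(K,0)$.

**Theorem 2.** For every $P>0$,
$$\Delta(P)\le\frac12\ln\Big[\Big(1+\frac1P\Big)\ln(1+P)\Big].$$
Consequently, by Theorem 1, $\Delta(P)=\big(\frac12+o(1)\big)\ln\ln P$ as $P\to\infty$.

*Proof:* See Section V.

### C. Inefficiency for Every Number of Users

**Theorem 3.** For every $K\ge2$, all positive powers and gains, and every $b\in[0,b_{\rm coop})$, the region $\mathcal N(K,b)$ contains a tuple with $\sum_iR_i<C(\beta(b)P)$.

*Proof:* See Section VI.

### D. Observations

*1) Other receivers and utilities.* The equilibria of Theorems 1 and 3 can be built so that SIC, in any prescribed order, has vanishing joint error probability. Each SIC stage must use the actual law of the remaining interference. The bound on deviations holds for every decoder. Both theorems therefore hold for this SIC receiver, and also for the joint-error utility of [1].

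For such a receiver, the equilibria in [1, Theorem 3] are not the only ones, and equilibrium inputs need not be i.i.d. Gaussian. The existence of efficient equilibria is unaffected. No claim is made about receivers restricted to a mismatched nearest-neighbor rule.

*2) The source of the loss.* In Theorem 1, some channel uses are crowded and the others are lightly loaded. Ordinarily, the transmitter that can be decoded first on a crowded channel use would move its power elsewhere. Here the decodable order is set by the private choices of the other transmitters.

Consider a transmitter whose position among $m$ unit-power users is uniform. Its average marginal value of power is $\frac1{2m}\sum_{k\le m}\frac1{1+k}\approx\frac{\ln m}{2m}$. It therefore has no reason to move to channel uses that are less crowded by a factor of order $\ln m$. That imbalance costs about $\frac12\ln\ln m$ nats.

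*3) Scope.* The number of users in the proof of Theorem 1 is more than exponential in $Q$. The result is sharp to first order in the total signal-to-noise ratio, and no sharpness in $K$ is claimed. The gap in Theorem 3 is not quantified.

## IV. Proof of Theorem 1

For a random vector $S\in\mathbb R^n$ with finite second moment, write $\mathcal I(S)=I(S;S+Z)$, where $Z$ is an independent standard Gaussian vector. Let $\mathcal I(S|A)$ be the conditional version. This functional is translation invariant, concave in the law of $S$, and subadditive over coordinates. For finite-valued $A$,
$$\mathcal I(S|A)\le\mathcal I(S)\le\mathcal I(S|A)+H(A).\tag{1}$$

The random coding theorem for memoryless MACs [12] is used in the following form. Fix independent input laws with finite mutual informations, and let $\bar r$ be a convex combination of their SIC rate vectors. For $\delta\in(0,1)$, independent random codebooks of rates $(1-\delta)\bar r$ have vanishing expected error probability. If $\bar r$ is a single SIC rate vector, then SIC suffices.

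The first step reduces the game to a statement about entropy.

**Definition 2 (Stable Value).** A number $\rho$ is a *stable value* for $(Q_1,\dots,Q_K)$ if, for every $\delta>0$, there are $n$ and independent zero-mean vectors $V_j\in\mathbb R^n$ with $\mathbb E\|V_j\|^2=nQ_j$ such that
$$\mathcal I\Big(\sum_jV_j\Big)\ge n(\rho-\delta),\tag{2}$$
$$\mathcal I\Big(V'+\sum_{j\ne i}V_j\Big)\le n(\rho+\delta).\tag{3}$$
Here (3) must hold for every $i$ and every $V'$ that is independent of $(V_j)_{j\ne i}$ and satisfies $\mathbb E\|V'\|^2\le nQ_i$.

**Proposition 1.** Let $0\le b<b_{\rm coop}$ and $Q_j=\beta(b)P_j$. If $\rho$ is a stable value for $(Q_1,\dots,Q_K)$, then $\mathcal N(K,b)$ contains a tuple with sum $\rho$.

The second step gives a finite criterion for stable values.

**Definition 3 (Layered Design).** A layered design consists of:

- a finite set of *slots* $s$, with positive integer widths $w_s$ and total width $W$;
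- a power profile $p_j(s)\ge0$ for each transmitter $j$;
- independent finite-valued *private states* $\omega_j$;
- for each $j$ and each value of $\omega_j$, a finite set of *layers* $k$, with rates $r_k\ge0$ and profiles $\pi_k(s)\ge0$ that sum to $p_j(s)$.

Put $Q_j=\frac1W\sum_sw_sp_j(s)$ and $T(s)=1+\sum_jp_j(s)$. Given the states, define for a set $D$ of layers
$$T_D(s)=T(s)-\sum_{k\in D}\pi_k(s),\qquad f(D)=\sum_s\frac{w_s}2\ln\frac{T(s)}{T_D(s)} .$$
The set $D$ is *tight* if $\sum_{k\in D}r_k=f(D)$. In an ordering of all the layers, the *SIC rate* of a layer $k$ with predecessor set $D$ is $f(D\cup\{k\})-f(D)$.

**Proposition 2.** Suppose that a layered design satisfies the following conditions.

**(C1)** For every value of the states, there is a random ordering under which the expected SIC rate of each layer $k$ is at most $r_k$.

**(C2)** For every $i$, there are a number $\lambda_i$ and a random tight set $D_i$ of layers of the other transmitters such that
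$$\mathbb E\big[1/T_{D_i}(s)\big]\le\lambda_i\ \text{ for all }s,\quad\text{with equality when }p_i(s)>0 .$$
The set $D_i$ is a function of $(\omega_j)_{j\ne i}$ and of an independent finite-valued auxiliary variable.

Then $\rho=\frac1{2W}\sum_sw_s\ln T(s)$ is a stable value for $(Q_1,\dots,Q_K)$.

The third step constructs a design in which $T(s)$ is far from constant.

**Proposition 3.** Let $m\ge3$, $w\ge1$, and $c\ge1$ be integers, and let $p\ge1$. Put
$$q=cp,\qquad T_1=1+mp,\qquad T_0=1+2q,\qquad \varphi(\sigma)=w\,C\Big(\frac q{1+\sigma}\Big).$$
Assume that
$$T_0\le T_1,\qquad\frac1{T_0}<\frac{3\ln(m/2)}{8mp},\qquad\varphi(0)-\varphi(q)\ge\ln T_1.\tag{4}$$
Then there is a layered design satisfying (C1) and (C2), with all $Q_j$ equal, such that
$$\sum_jQ_j=\frac{mp+2wq}{1+w},\qquad\rho=\frac{\ln T_1+w\ln T_0}{2(1+w)} .$$

Theorem 1 follows from these propositions. Take $c=\lceil2m/\ln m\rceil$, $w=\lceil\ln\ln m\rceil$, and $p\in[1,2]$. For large $m$, the three conditions in (4) follow respectively from
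$$2c\le m,\qquad \frac1{T_0}<\frac{\ln m}{4mp},\qquad \varphi(0)-\varphi(q)\ge\frac w2\ln\frac{1+q}2 .$$
The total power is $p\bar Q_m$, where $\bar Q_m=(m+2wc)/(1+w)\sim m/\ln\ln m$. Hence every large $Q$ equals $p\bar Q_m$ for some $m$ and some $p\in[1,2]$, and $\ln m\sim\ln Q$.

Let $\Lambda=T_1/T_0\sim\frac14\ln m$. Since $1+Q\ge T_1/(1+w)$ and $\ln\Lambda\le w$,
$$C(Q)-\rho\ \ge\ \frac12\ln\frac\Lambda{1+w}-\frac{\ln\Lambda}{2(1+w)}\ \ge\ \frac12\ln\frac{\ln Q}{\ln\ln Q}-\ln2-\frac12-o(1).$$
Because $\ln2+\frac12<\frac32$, Propositions 1 and 2 give the theorem. It remains to prove the three propositions.

### A. Proof of Proposition 1

**Lemma 1 (Continuity).** For jointly distributed $S,S'\in\mathbb R^n$ and $0<\gamma\le\frac12$,
$$\mathcal I(S')\le\mathcal I(S)+n\gamma+\frac{\mathbb E\|S'-S\|^2}{2\gamma}.$$

*Proof:* Write $Z=Z_1+Z_2$, with independent Gaussian parts of variances $\gamma$ and $1-\gamma$. Let $E=S'-S$. By data processing and independence of the noises,
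$$\mathcal I(S')\le I(S;S+Z_2)+I(E;E+Z_1).$$
The first term is at most $h(S+Z)-h(Z_2)=\mathcal I(S)-\frac n2\ln(1-\gamma)\le\mathcal I(S)+n\gamma$. The second is at most $\mathbb E\|E\|^2/(2\gamma)$. ∎

In particular, a perturbation of mean-square size $o(n)$ changes $\mathcal I$ by $o(n)$. Below, $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the blocklengths and in the deviation.

*1) The action profile.* Fix a small $\delta$ and vectors $V_j$ as in Definition 2. Let $\tilde V_j=(1-\delta)V_j$ and
$$R_i=\frac{1-\delta}n\,I\Big(\tilde V_i;\sum_j\tilde V_j+Z\,\Big|\,\tilde V_1,\dots,\tilde V_{i-1}\Big)>0 .$$
Any other decoding order could be used here. By (2), (3), and Lemma 1, $\sum_iR_i=\rho+o_\delta(1)$.

For $N=nL$, draw $\lceil e^{NR_j}\rceil$ codewords for transmitter $j$, each made of $L$ independent segments distributed as $\tilde V_j$. Let $U_j$ be the codeword selected by $M_j$, and let $q_j$ be the average power of the codebook. With $\Omega$ a uniform sign, set
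$$X_j=U_j+\Omega\sqrt{(P_j-q_j)^+}\,(1,\dots,1).$$

Fix $\epsilon\in(0,\delta)$. As $L\to\infty$, the following hold in probability over the codebooks.

- The joint error probability of SIC, after removal of the common signal, tends to zero.
- The power $q_j$ tends to $(1-\delta)^2Q_j<P_j$.
- The squared quadratic Wasserstein distance between the law of the $l$-th segment $U_{j,l}$ and that of $\tilde V_j$, averaged over $l$, tends to zero. Indeed, each such law is the empirical measure of a growing sample from a law with finite second moment.
- The outage probability tends to zero. Indeed, with $\beta'=(1-\delta)^2\beta$, the law of large numbers gives $B\to\beta'b_{\rm ind}+(1-\beta')b_{\rm coop}\ge b$.

For large $L$ there is therefore an $\epsilon$-reliable profile with $N\ge1/\delta$, joint error at most $\epsilon$, rates within $\delta$ of the $R_j$, and $q_j=Q_j+o_\delta(1)$, $q_j<P_j$. In addition, its segments can be coupled to copies of $V_j$ so that
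$$\sum_{l=1}^L\mathbb E\|U_{j,l}-V_j\|^2\le N\,o_\delta(1).\tag{5}$$
In particular, $\|\mathbb EU_j\|^2\le N\,o_\delta(1)$.

*2) The power available to a deviator.* Consider a deviation of transmitter $i$ with nonnegative utility, message $M'$, input $X'$, and length $N'=JN$. From now on, $\Omega$, $M_j$, $U_j$, and $X_j$ refer to all $J$ blocks. Put
$$\mu=\mathbb E[X'|\Omega],\qquad \alpha_i^2=\frac{\mathbb E\|\mu\|^2}{N'},\qquad \alpha_j^2=\frac{\mathbb E\|\mathbb E[X_j|\Omega]\|^2}{N'}\quad(j\ne i),$$
with all $\alpha_j\ge0$. For $j\ne i$, $\alpha_j^2=(1-\beta)P_j+o_\delta(1)$.

Suppose $\beta<1$. The inputs are independent given $\Omega$, so the outage condition and the Cauchy–Schwarz inequality give
$$(1-\epsilon)(b-\epsilon)\le\mathbb EB\le b_{\rm ind}+\sum_{j\ne k}g_jg_k\alpha_j\alpha_k .$$
The right side equals $b$ when $\alpha_j^2=(1-\beta)P_j$ for all $j$. It is affine in $\alpha_i$, with a positive slope bounded away from zero. Hence $\alpha_i^2\ge(1-\beta)P_i-o_\delta(1)$, and
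$$\mathbb E\|X'-\mu\|^2\le N'\big(Q_i+o_\delta(1)\big).\tag{6}$$
If $\beta=1$, then (6) follows from the power constraint.

*3) The rate of a deviator.* The vector $X'-\mu$ is independent of $(U_j)_{j\ne i}$. Write $M_{-i}=(M_j)_{j\ne i}$. Translation invariance, concavity, and subadditivity yield
$$I(M',M_{-i};Y|\Omega)\le\sum_{l=1}^{JL}\mathcal I\Big((X'-\mu)_l+\sum_{j\ne i}U_{j,l}\Big).$$
Replace each $U_{j,l}$ by $V_j$, using (5) and Lemma 1. By concavity, replace $(X'-\mu)_l$ by a segment at a uniformly random position. By (6) and Lemma 1, shrink that segment to power at most $Q_i$. These steps cost $N'o_\delta(1)$ in total, so (3) gives
$$I(M',M_{-i};Y|\Omega)\le N'\big(\rho+o_\delta(1)\big).$$

In each block, the other messages can be decoded from $\sum_{j\ne i}U_j+Z$ with error at most $\epsilon$: add an independent codeword from the original code of transmitter $i$ and apply SIC. Fano's inequality, applied block by block, gives
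$$I(M_{-i};Y|M',\Omega)\ge N'\Big(\sum_{j\ne i}R_j-o_\delta(1)\Big).$$
Subtracting, $I(M';Y|\Omega)\le N'(R_i+o_\delta(1))$. By Fano's inequality again, the rate of the deviation is at most $R_i+o_\delta(1)$, whatever the decoder.

Thus, for every $\epsilon<\delta$, there is an $\epsilon$-reliable $o_\delta(1)$-NE with rates within $\delta$ of $(R_1,\dots,R_K)$. This tuple does not depend on $\epsilon$. Any of its limit points as $\delta\to0$ lies in $\mathcal N(K,b)$ and has sum $\rho$. ∎

### B. Proof of Proposition 2

Let $n=W\ell$, and assign $w_s\ell$ coordinates to slot $s$. For each transmitter, each value of its state, and each of its layers $k$, draw $2^{\lceil\ell r_k/\ln2\rceil}$ codewords. Their entries are independent, with law $\mathcal N(0,\pi_k(s))$ on slot $s$. The signal of a layer is a uniformly chosen codeword times an independent uniform sign. Let $V_j$ be the sum of the signals of the layers specified by $\omega_j$.

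*1) Proof of (2).* Fix the states, and let $\bar r_k\le r_k$ be the expected SIC rates from (C1). They sum to $W\rho$. For a small $\delta'>0$, split each codebook into subcodes of size $2^{\lfloor(1-\delta')\ell\bar r_k/\ln2\rfloor}$.

Given the signs and the subcode indices, the random coding theorem applies to the MAC whose users are the layers. There are finitely many states. Fano's inequality and (1) therefore show that, with probability tending to one over the codebooks,
$$\mathcal I\Big(\sum_jV_j\Big)\ge(1-\delta')n\rho-o(n).$$

Now rescale each codebook on each slot so that its average energy there is exactly $\ell w_s\pi_k(s)$. The scale factors tend to one in probability, so Lemma 1 preserves the last bound. Fix codebooks for which it holds. The $V_j$ are then independent, have zero mean and power $Q_j$, and satisfy (2) for small $\delta'$ and large $\ell$.

*2) Proof of (3).* Fix $i$ and $V'$, and let $E_s$ be the expected energy of $V'$ on slot $s$. Let $A$ consist of $(\omega_j)_{j\ne i}$, the auxiliary variable, and the indices and signs of the layers in $D_i$. Tightness gives
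$$H(A)\le\ell\,\mathbb Ef(D_i)+O(1).\tag{7}$$

Given $A$, subtract the revealed layers from the output. The remaining layers have zero mean, and $V'$ is independent of them and of $A$. The residual output on slot $s$ thus has expected energy $\ell w_s(T_{D_i}(s)-p_i(s))+E_s$. Bound its entropy by the cross-entropy with a white Gaussian density of variance $T_{D_i}(s)$. This gives
$$\mathcal I\Big(V'+\sum_{j\ne i}V_j\,\Big|\,A\Big)\le\mathbb E\sum_s\Big[\frac{\ell w_s}2\ln T_{D_i}(s)+\frac{E_s-\ell w_sp_i(s)}{2T_{D_i}(s)}\Big].$$
Adding (7) and using (1),
$$\mathcal I\Big(V'+\sum_{j\ne i}V_j\Big)\le n\rho+\frac12\sum_s\mathbb E\Big[\frac1{T_{D_i}(s)}\Big]\big(E_s-\ell w_sp_i(s)\big)+O(1).$$
By (C2) and $E_s\ge0$, the sum over $s$ is at most $\lambda_i(\mathbb E\|V'\|^2-nQ_i)\le0$. The $O(1)$ term does not depend on $V'$ or $\ell$, so (3) holds for large $\ell$. ∎

### C. Proof of Proposition 3

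Put $F=2m^2$ and $G=2F$. Let $\nu$ be a large multiple of $m+wc$, and write $[\nu]=\{1,\dots,\nu\}$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb Z_G^m$.

*1) Transmitters and slots.* There is one *selector*, and one *ordinary* transmitter for each $(x,u)\in\mathbb Z_G^m\times[\nu]$.

For each $(y,z)\in\mathbb Z_G^m\times[\nu]^m$ there is a *shared* slot of width 1. It is used, with power $p$ each, by the $m$ ordinary transmitters $(y-e_a,z_a)$, $a=1,\dots,m$. Thus $j=(x,u)$ uses the $m$ families
$$\mathcal S_a(j)=\{(x+e_a,z):z_a=u\},\qquad a=1,\dots,m,$$
each containing $\nu^{m-1}$ slots.

Each ordinary $j$ also has a family $\mathcal S_0(j)$ of $\nu^{m-1}$ *private* slots of width $w$. These are used only by $j$ and the selector, with power $q$ each.

There are $G^m\nu^m$ slots of each kind. Since $T(s)=T_1$ on shared slots and $T(s)=T_0$ on private slots, the total power and $\rho$ are as stated.

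*2) States and layers.* The state of an ordinary transmitter $j$ is a uniformly random partition of its slots into *bundles*, each containing one slot from each of $\mathcal S_0(j),\dots,\mathcal S_m(j)$. Each bundle carries one layer, which has rate $\varphi(0)$ and uses all the power of $j$ on those slots.

The state of the selector is a uniform pair $(v,t)\in\mathbb Z_m\times\mathbb Z_G$. Let $\theta_a=(a+v)\bmod m$, so that $\theta_1,\dots,\theta_m$ enumerate $0,\dots,m-1$. Assign to transmitter $(x,u)$, and to its layers, the *stage*
$$d(x)=\Big(t+\sum_a\theta_ax_a\Big)\bmod G\ \in\{0,\dots,G-1\}.$$
If $j$ has stage $d$, the users of any slot in $\mathcal S_a(j)$ have the distinct stages
$$(d+\theta_a-k)\bmod G,\qquad k=0,\dots,m-1.\tag{8}$$
Let $n(d,\theta_a)$ count those that are at least $d$. For $d<F$ one has $n(d,\theta)\ge\theta+1$, with equality if $d\ge m-1$. Hence, for $d<F$,
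$$I_d:=\sum_{\theta=0}^{m-1}C\Big(\frac p{1+(n(d,\theta)-1)p}\Big)\le\sum_{\theta=0}^{m-1}C\Big(\frac p{1+\theta p}\Big)=\frac12\ln T_1.\tag{9}$$
By (4) and continuity, for each $d<F$ there is $\sigma_d\in[0,q)$ with
$$\varphi(\sigma_d)+I_d=\varphi(0).\tag{10}$$
For $d\ge F$, set $\sigma_d=q$.

On each private slot whose owner has stage $d$, the selector has two layers confined to that slot:

- an *upper* layer, of power $q-\sigma_d$ and rate $\frac w2\ln\frac{T_0}{1+q+\sigma_d}$;
- a *lower* layer, of power $\sigma_d$ and rate $wC(\sigma_d)$.

The layers of the ordinary transmitters do not depend on the selector's state, as Definition 3 requires.

*3) Verification of (C1).* Choose $\zeta$ uniformly in $\{F,\dots,G-1\}$. Put all upper layers first and all lower layers last. Between them, order the ordinary layers by stage, in the sequence
$$0,1,\dots,\zeta,\ G-1,G-2,\dots,\zeta+1.\tag{11}$$
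Ordinary layers of equal stage use disjoint slots, so ties are immaterial.

Each selector layer has SIC rate equal to its rate. An ordinary layer of stage $d<F$ obtains $I_d$ on its shared slots and $\varphi(\sigma_d)$ on its private slot. By (10), its SIC rate also equals its rate.

Consider an ordinary layer of stage $d\ge F$, and its slot in the family $\mathcal S_a$.

- If $d\le\zeta-m$, then by (8) at least $\theta_a$ layers on that slot come later.
- If $d\ge\zeta+m$, then at least $m-1-\theta_a$ layers on that slot come later.

In either case, its shared slots contribute at most $\frac12\ln T_1$, as in (9). The remaining case $|d-\zeta|<m$ has probability less than $2m/F=1/m$, and there they contribute at most $mC(p)\le\frac m2\ln T_1$. The expected SIC rate is therefore at most $\varphi(q)+\ln T_1\le\varphi(0)$. This proves (C1).

*4) Tight sets for (C2).* For the selector, take the empty set and $\lambda=1/T_0$. This works because $T_0\le T_1$.

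Fix an ordinary transmitter $i=(x,u)$, with stage $d$ and slot set $\mathcal S(i)$. If $d\ge F$, let $D'=\emptyset$. If $d<F$, build $D'$ by processing the stages $\tau=d-1,\dots,0$ in turn. Include an ordinary layer of stage $\tau$ whenever it uses a slot of $i$ or a slot of a layer already included. Finally, add the upper layers on the private slots of all included layers.

Let $D''$ be the set of upper layers on the private slots of $i$. Neither $D'$ nor $D''$ contains a layer of $i$, and neither depends on $\omega_i$.

Let $D$ be any of $\emptyset$, $D'$, $D''$, and $D'\cup D''$. On every slot, the layers of $D$ form an initial segment of the ordering in step 3. Each of them has rate equal to its SIC rate. Summing these rates and telescoping slot by slot gives $f(D)$, so $D$ is tight.

For $s\in\mathcal S_a(i)$ with $a\ge1$, the level $T_{D'}(s)$ equals $1+n(d,\theta_a)p$ if $d<F$, and $T_1$ otherwise. The pair $(d,\theta_a)$ is uniform on $\{0,\dots,G-1\}\times\{0,\dots,m-1\}$. Hence $\lambda'=\mathbb E[1/T_{D'}(s)]$ is the same on all shared slots of $i$. Moreover, by (4) and $p\ge1$,
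$$\lambda'\ge\frac{F-m+1}G\cdot\frac1m\sum_{k=1}^m\frac1{1+kp}\ge\frac{3\ln(m/2)}{8mp}>\frac1{T_0}.$$
On every private slot of $i$,
$$\lambda''=\mathbb E\big[1/T_{D''}(s)\big]=\mathbb E\big[1/(1+q+\sigma_d)\big]>1/T_0 .$$

Set $\lambda=\min(\lambda',\lambda'')$. Then $\lambda>1/T_0\ge1/T_1$, and $\lambda$ does not depend on $\nu$. The set $D'$ does not touch the private slots of $i$, while $D''$ touches only those slots. Form $D_i$ by including $D'$ and $D''$ according to two independent coins. Their biases can be chosen so that $\mathbb E[1/T_{D_i}(s)]=\lambda$ for every $s\in\mathcal S(i)$.

*5) The slots not used by $i$.* For $s\notin\mathcal S(i)$, the bound $T_{D_i}(s)\ge1$ gives
$$\mathbb E\big[1/T_{D_i}(s)\big]\le\frac1{T_0}+\Pr[\text{a layer of }D'\text{ uses }s].\tag{12}$$
The random bundles make the last probability small.

**Lemma 2 (Dispersion).** For every $s\notin\mathcal S(i)$, the probability in (12) is at most $(m+1)^F/\nu$.

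*Proof:* Condition on the selector's state, and assume $d<F$. Let $\mathcal A_\tau$ be the set of slots used by ordinary layers of $D'$ of stage at least $\tau$. Let
$$\xi_\tau=\max_{s\notin\mathcal S(i)}\Pr[s\in\mathcal A_\tau].$$
Then $\xi_d=0$, and $\mathcal A_0$ contains every slot used by $D'$.

Fix $\tau<d$ and $s\notin\mathcal S(i)$. The event $s\in\mathcal A_\tau\setminus\mathcal A_{\tau+1}$ requires $s$ to have a user $j=(x',u')$ of stage $\tau$, and this user is unique. It also requires another shared slot in the bundle of $j$ through $s$ to lie in $\mathcal S(i)\cup\mathcal A_{\tau+1}$.

There are at most $m$ such other slots. Each is uniform in its family $\mathcal S_a(j)$. Each is also independent of $\mathcal A_{\tau+1}$, which depends only on the bundles of transmitters of stage greater than $\tau$.

Since the stages of $i$ and $j$ differ, $x\ne x'$. Therefore $i$ uses a slot $(x'+e_a,z)\in\mathcal S_a(j)$ only if $x=x'+e_a-e_{a'}$ for a unique $a'\ne a$, and $z_{a'}=u$. So $i$ uses at most a fraction $1/\nu$ of that family. It follows that
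$$\xi_\tau\le\xi_{\tau+1}+m\big(\xi_{\tau+1}+1/\nu\big).$$
Equivalently, $\xi_\tau+1/\nu\le(m+1)(\xi_{\tau+1}+1/\nu)$. Iterating at most $F$ times proves the lemma. ∎

Choose $\nu$ so large that $(m+1)^F/\nu\le\lambda-1/T_0$. Then (12) completes the proof of (C2).

*6) Equal powers.* The ratio of the selector's power to that of an ordinary transmitter is the integer
$$\Gamma=\frac{G^m\nu\,wc}{m+wc}.$$
Place $\Gamma$ copies of the design on disjoint slots, with independent states. Use the same ordinary transmitters in every copy and a different selector in each. All transmitters now have equal power, and the total power and $\rho$ are unchanged.

Condition (C1) holds copy by copy. For (C2), an ordinary transmitter takes the union of its tight sets over the copies, and each selector takes the empty set. ∎

## V. Proof of Theorem 2

Let $b=0$, so that the outage condition is vacuous. Consider an $\epsilon$-reliable $\eta$-NE with blocklength $N$ and rates $r_1,\dots,r_K$, and put $r=\sum_jr_j$. Transmitter $i$ faces the additive noise $Z_i^*=\sum_{j\ne i}X_j+Z$. For every value $\omega$ of $\Omega$, (1) gives
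$$h(Z_i^*\mid\Omega=\omega)\le h(Z)+N(r-r_i).$$

Let $X^{\rm G}\sim\mathcal N(0,P_iI_N)$ be independent of everything else. The entropy power inequality [12] states that $e^{2h(S+S')/N}\ge e^{2h(S)/N}+e^{2h(S')/N}$ for independent $S,S'\in\mathbb R^N$. Applied for each $\omega$, it gives
$$\frac1NI(X^{\rm G};X^{\rm G}+Z_i^*\mid\Omega)\ge C\big(P_ie^{-2(r-r_i)}\big).$$
The channel seen by transmitter $i$ is memoryless from block to block. By coding over many blocks, it can attain any smaller rate with error at most $\epsilon$. Hence $r_i+\eta\ge C(P_ie^{-2(r-r_i)})$.

Let $\eta\to0$. Every tuple in $\mathcal N(K,0)$, with sum $R$, then satisfies
$$P_ie^{-2R}\le1-e^{-2R_i}\le2R_i .$$
Summing over $i$ gives $P\le2Re^{2R}$. If $R\ge C(P)$, there is no loss. Otherwise $2R<\ln(1+P)$, so $e^{2R}\ge P/\ln(1+P)$, which is the stated bound. The asymptotic formula follows from Theorem 1 with $b=0$. ∎

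## VI. Proof of Theorem 3

Let $Q_j=\beta(b)P_j$ and $Q=\sum_jQ_j$. By Proposition 1, it suffices to find a stable value $\rho<C(Q)$.

### A. An Auxiliary Scalar Game

Player $j$ chooses a symmetric law on $\mathbb R$ with second moment at most $Q_j$. These action sets are convex and weakly compact. Let $A_1,\dots,A_K$ be independent with the chosen laws, and put $S=\sum_jA_j$ and $Y=S+Z$. Generate a bit $U$ from $A_2$ according to
$$\Pr[U=1\mid A_2=x]=\frac12+\frac x{2(1+x^2)}\in\Big[\frac14,\frac34\Big].$$
Then $U$ is uniform, and $(A_2,U)$ has the same law as $(-A_2,1-U)$. Player 1 receives $\mathcal I(S|U)$, and every other player receives $\mathcal I(S)$.

Each payoff is concave in the player's own law. The payoffs are also jointly weakly continuous. Indeed, under weak convergence the densities of $Y$, and of $Y$ given $U$, converge pointwise and are bounded by one. For any such density $\phi$,
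$$0\le-\phi(y)\ln\phi(y)\le|y|\phi(y)+e^{-|y|},$$
so the second-moment bound makes the tails of the entropy integrals uniformly small.

A game with compact convex action sets in locally convex Hausdorff spaces, and with continuous payoffs that are concave in each player's own action, has a pure equilibrium [13]. Fix one, and set $\rho=\mathcal I(S)$.

By concavity and reflection symmetry, symmetrizing a deviation does not lower its payoff. Each equilibrium law is therefore optimal among all laws with second moment at most $Q_j$. Its second moment equals $Q_j$, because adding independent Gaussian noise strictly increases either payoff.

### B. The Equilibrium Is Inefficient

Suppose that $\rho=C(Q)$. Then $Y$ is Gaussian. Cramér's theorem [14] states that independent summands of a Gaussian variable are Gaussian, so $A_j\sim\mathcal N(0,Q_j)$ for all $j$.

Let $\kappa(u|y)=\Pr[U=u\mid Y=y]$. This function is continuous in $y$, takes values in $[\frac14,\frac34]$, and tends to $\frac12$ as $|y|\to\infty$. Hence
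$$\psi(x)=\mathbb E\Big[-\ln\kappa\Big(U\,\Big|\,x+\sum_{j\ge2}A_j+Z\Big)\Big]$$
is bounded and continuous, and tends to $\ln2$ as $|x|\to\infty$.

On the other hand, $\mathbb E[(2U-1)Y]=\mathbb E[A_2^2/(1+A_2^2)]>0$. Thus $U$ and $Y$ are dependent, and $\mathbb E\psi(A_1)=H(U|Y)<\ln2$. So $\psi$ is bounded and nonconstant, and it is not a linear combination of $1,x,x^2$. Consequently there is a bounded function $\chi$ with
$$\mathbb E[\chi(A_1)A_1^k]=0\quad(k=0,1,2),\qquad\mathbb E[\chi(A_1)\psi(A_1)]>0 .$$

For small $t>0$, multiply the density of $A_1$ by $1+t\chi$. This preserves the first two moments. It multiplies the joint density of $(U,Y)$ by $1+t\,\mathbb E[\chi(A_1)|U,Y]$, so the relative entropy between the new and old laws of $(U,Y)$ is $O(t^2)$.

The old conditional density of $Y$ given $U=u$ is $2\kappa(u|y)\phi_Y(y)$. Here $\ln\phi_Y$ is quadratic, so its expectation is unchanged by the perturbation. Therefore $h(Y|U)$ changes by
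$$t\,\mathbb E[\chi(A_1)\psi(A_1)]-O(t^2)>0 .$$
This contradicts the optimality of player 1's law. Hence $\rho<C(Q)$.

### C. The Value Is Stable

Fix $\delta>0$ and put $r=I(U;Y)+\delta/2$. Draw $2^{\lceil nr/\ln2\rceil}$ independent uniform words in $\{0,1\}^n$. Let $U^n$ be a uniformly selected word, complemented with probability $\frac12$. Generate $V_2$ from $U^n$ memorylessly, using the conditional law of $A_2$ given $U$. For $j\ne2$, let $V_j$ be an independent vector with i.i.d. entries distributed as $A_j$.

For every codebook and every $t$, the tuple $(U_t,V_{1,t},\dots,V_{K,t})$ has exactly the law of $(U,A_1,\dots,A_K)$. In particular, each $V_j$ has zero mean and power $Q_j$.

For $i\ne1$, subadditivity, concavity, and optimality in the scalar game bound the left side of (3) by $n\rho$. For $i=1$, the same properties and (1) give
$$\begin{aligned}\mathcal I\Big(V'+\sum_{j\ge2}V_j\Big)&\le H(U^n)+\sum_t\mathcal I\Big(V'_t+\sum_{j\ge2}V_{j,t}\,\Big|\,U_t\Big)\\&\le nr+2\ln2+n\,\mathcal I(S|U).\end{aligned}$$
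Since $I(U;Y)+\mathcal I(S|U)=\rho$, this proves (3) for large $n$.

Finally, the channel from $U^n$ to $Y^n=\sum_jV_j+Z$ is memoryless, and
$$\mathcal I\Big(\sum_jV_j\Big)=I(U^n;Y^n)+n\,\mathcal I(S|U).$$
Split the codebook into equal subcodes of rate tending to $(I(U;Y)-\delta/2)^+$, and condition on the subcode and the complementation bit. The random coding theorem and Fano's inequality give a codebook with $I(U^n;Y^n)\ge n(I(U;Y)-\delta)$ for large $n$. This proves (2). ∎

## VII. Conclusion

With unrestricted codes and an optimal receiver, stability does not imply efficiency on the scalar G-MAC. Inefficient equilibria exist already with two users, at every signal-to-noise ratio and for every energy requirement below the maximum. Without an energy requirement, the worst-case loss over all numbers of users is $(\frac12+o(1))\ln\ln P$. The proviso in [1] that the transmitters select a suitable equilibrium is therefore essential, even for a guarantee within a constant gap. The growth of the worst-case loss as a function of $K$, and its exact value for two users, are not determined here.
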